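# LoRA Out of Balance: A Sharp Conditioning Threshold for the First-Order Regret of One-Sided Preconditioners

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix preconditioners for low-rank adaptation (LoRA), such as LoRA-RITE, aim to move all directions of the adapter at comparable speed. The regret bound of LoRA-RITE assumes that its factors stay bounded and that its preconditioner changes slowly. We determine when these assumptions can be removed. Consider adapters of rank $r\ge2$ whose nonzero singular values stay in $[1,s]$, and optimizers that take small steps and precondition each factor by an $r\times r$ matrix. Let $\kappa$ bound the joint condition number of the two preconditioners, measured on the adapter. If $\kappa<s$, bounded adversarial losses force the factors to grow exponentially in the total step size. They also force $\Omega(T)$ first-order regret against comparators of a sufficiently large constant norm. This holds even with unlimited memory and adaptive step sizes. At $\kappa=s$, the conditioning of balanced gradient descent, a known transformation-invariant method has bounded factors and $O(\sqrt T)$ regret. We also give an example in which LoRA-RITE has linear first-order regret although its factors stay bounded.

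## 1 Introduction

Low-Rank Adaptation (LoRA) (Hu et al., 2022) fine-tunes a frozen weight matrix by learning an additive correction

$$Z=AB^\top,\qquad A\in\mathbb R^{m\times r},\quad B\in\mathbb R^{n\times r}.$$

We call $Z$ the adapter and $A,B$ its factors. Gradient descent on the factors moves the weak singular directions of $Z$ more slowly than the strong ones. Yen et al. (2025) remove the magnitudes of the factors from the gradients and precondition the result on the side of size $r$. Their optimizer, LoRA-RITE, is *transformation invariant*: replacing full-rank factors $(A,B)$ by $(AR,BR^{-\top})$ does not change the update of $Z$.

Their main guarantee, Theorem 4 of that paper, bounds the average first-order regret by $O(T^{-1/2})$. It assumes that the factors remain in a fixed ball, and it restricts how the preconditioner changes between steps (their Assumption 1). Both conditions concern the optimizer's own internal behavior. This raises a question: *how much conditioning can such an optimizer gain over gradient descent if its regret bound must hold without these two conditions?*

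We show that, in the worst case, it can gain none. Our contributions are as follows.

- **A lower bound.** Let $r\ge2$ and let the adapter's nonzero singular values be confined to $[1,s]$. Every small-step, one-sided optimizer with conditioning $\kappa<s$ can be forced to have linear first-order regret against comparators of a sufficiently large constant norm. Its factors can be forced to grow exponentially in the total step size (Theorem 1).
- **An exact threshold.** At $\kappa=s$, the invariant update of RefLoRA (Zhang et al., 2025) has bounded factors and $O(\sqrt T)$ first-order regret in the same setting (Theorem 2).
- **Consequences for LoRA-RITE.** At small learning rates its regret can be $e^{\Omega(\sqrt T)}$ (Theorem 3). Assuming bounded factors is not enough to make the regret sublinear (Theorem 4).

## 2 Conditioning for LoRA Optimization

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\Pi_A$ for the orthogonal projector onto the column space of $A$. If $G_t$ is the gradient of the loss with respect to $Z$, then $\nabla A_t=G_tB_t$ and $\nabla B_t=G_t^\top A_t$.

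### 2.1 Definition of a $\kappa$-Conditioned Optimizer

A *one-sided* update has the form

$$\delta A_t=-\eta_t\nabla A_tX_t,\qquad \delta B_t=-\eta_t\nabla B_tY_t,\tag{1}$$

where $X_t,Y_t$ are symmetric positive definite $r\times r$ matrices. Put $\bar X_t=B_tX_tB_t^\top$ and $\bar Y_t=A_tY_tA_t^\top$. To first order, the adapter changes by $-\eta_t(G_t\bar X_t+\bar Y_tG_t)$. We state the definition in these terms and include the first moment used by LoRA-RITE.

**Definition 1 ($\kappa$-conditioned optimizer).** Fix $\kappa\ge1$ and a momentum $\beta\in[0,1)$. After seeing $G_1,\dots,G_t$, the optimizer chooses any $\eta_t\ge0$ and any symmetric matrices with

$$\Pi_{B_t}\preceq\bar X_t\preceq\kappa\Pi_{B_t},\qquad \Pi_{A_t}\preceq\bar Y_t\preceq\kappa\Pi_{A_t}.$$

Starting from $E_0=F_0=0$, it sets

$$\begin{aligned}E_t&=\beta E_{t-1}\Pi_{B_t}-(1-\beta)\eta_tG_t\bar X_t,& A_{t+1}&=A_t+E_t(B_t^\top)^\dagger,\\ F_t&=\beta\Pi_{A_t}F_{t-1}-(1-\beta)\eta_t\bar Y_tG_t,& B_{t+1}^\top&=B_t^\top+A_t^\dagger F_t.\end{aligned}\tag{2}$$

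For $\beta=0$ this is (1). The choices may be randomized and need not be invariant. We write $\tau_T=\sum_{t\le T}\eta_t$ for the total step size.

### 2.2 Conditioning of Existing Optimizers

A common scalar can be absorbed into $\eta_t$. The best $\kappa$ for a step is therefore the ratio of the largest to the smallest among the nonzero eigenvalues $x_j$ of $\bar X$ and $y_i$ of $\bar Y$. When $m,n>r$, the map $G\mapsto G\bar X+\bar YG$ has nonzero eigenvalues $x_j$, $y_i$ and $x_j+y_i$. Its condition number on its range thus lies between $\kappa$ and $2\kappa$.

- Gradient descent has $\bar X=BB^\top$ and $\bar Y=AA^\top$. Hence $\kappa\ge\sigma_1(Z)/\sigma_r(Z)$, with equality for *balanced* factors, meaning $A^\top A=B^\top B$.
- Scaled gradient descent (Tong et al., 2021) has $\bar X=\Pi_B$ and $\bar Y=\Pi_A$, so $\kappa=1$.
- LoRA-RITE with constant learning rate $\eta$ has the form (2), with $\eta_t\bar X_t=\eta U_{B_t}(\bar V_{A_t}+\rho_{A_t}I)^{-1/2}U_{B_t}^\top$. Here $U_B$ is the orthonormal polar factor of $B$, $\bar V$ is the second moment, and $\rho$ is the scalar correction called escaped mass.

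### 2.3 The Online Problem

Fix $s>1$. Unless stated otherwise, we start from balanced factors whose product $Z_1$ has $r$ singular values in the open interval $(1,s)$. An adversary, who sees the past iterates and step sizes, chooses linear losses $f_t(Z)=\langle G_t,Z\rangle$.

**Definition 2 (Regular run).** A run is *$s$-regular* if, at every step, $\|G_t\|_F\le1$ and $1\le\sigma_r(Z_t)\le\sigma_1(Z_t)\le s$.

Regularity restricts only the gradients and the adapter, so it does not depend on the factorization. We measure the first-order regret of Yen et al. (2025), maximized over prefixes:

$$\mathrm{Reg}_T(D)=\max_{0\le t\le T}\ \max_{\|A^*\|_F,\|B^*\|_F\le D}\ \sum_{i\le t}\big(\langle\nabla A_i,A_i-A^*\rangle+\langle\nabla B_i,B_i-B^*\rangle\big).$$

## 3 Our Results

### 3.1 Better Conditioning Forces Linear Regret

**Theorem 1.** *Let $r\ge2$ and $1\le\kappa<s$. There are $c,\eta_0>0$, depending only on $r,s,\kappa$ and the singular values of $Z_1$, with the following property. Against every $\kappa$-conditioned optimizer with $\eta_t\le(1-\beta)\eta_0$, the adversary can produce an $s$-regular run such that, for all $T\ge1$ and $D>0$,*

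$$\|A_T\|\,\|B_T\|\ge c\,e^{c\tau_T},\qquad \mathrm{Reg}_T(D)\ge cD\max\{T,e^{c\tau_T}\}-2s\sqrt r\,T.$$

*This remains true if, after each step, the optimizer may replace $(A,B)$ by $(\nu A,B/\nu)$ for any $\nu>0$.*

For $D\ge4s\sqrt r/c$, the regret is therefore $\Omega(T)$ for every permitted step-size rule. This order is attained by never moving. The growth of the factors is also of the largest possible order: in every regular run, (2) gives $\|A_T\|\|B_T\|\le s\,e^{2\kappa\tau_T}$.

**A motivating example.** Take scaled gradient descent in continuous time with $m=n=r=2$. Let $\Sigma=\operatorname{diag}(s,1)$ and let $J$ be the rotation by $\pi/2$. The gradient $G=-\dot Z/2$ drives the adapter around the loop $Z(\tau)=e^{\tau J}\Sigma e^{\tau J}$, while $\dot A=\frac12\dot ZZ^{-1}A$. The matrix $\tilde A=e^{-\tau J}A$ satisfies

$$\dot{\tilde A}=\tfrac12(\Sigma J\Sigma^{-1}-J)\tilde A.$$

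The coefficient matrix has eigenvalues $\pm(s-1)/(2\sqrt s)$. So the adapter is periodic and the factor grows exponentially.

A general optimizer can react to such a loop, since it picks its preconditioners after seeing the gradient. We therefore construct a potential whose increase no permitted choice can cancel. The threshold comes from the following lemma.

**Lemma 1.** *Let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)\succ0$. Let $P,Q$ be symmetric, with $P_{ij}=Q_{ij}$ whenever $1/\kappa\le\sigma_i/\sigma_j\le\kappa$. If*

$$\Sigma P\bar X+\bar YQ\Sigma=0$$

*for some $I\preceq\bar X,\bar Y\preceq\kappa I$, then $P=Q=0$.*

*Proof.* Put $K=\Sigma P\bar X=-\bar YQ\Sigma$. Apply $(\bar X-I)(\bar X-\kappa I)\preceq0$ to row $i$ of $\Sigma P$, and the same inequality for $\bar Y$ to column $j$ of $Q\Sigma$:

$$\sum_j(K_{ij}-\sigma_iP_{ij})(K_{ij}-\kappa\sigma_iP_{ij})\le0,\qquad \sum_i(K_{ij}+\sigma_jQ_{ij})(K_{ij}+\kappa\sigma_jQ_{ij})\le0.$$

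Weight these by $1/\sigma_i$ and $1/\sigma_j$ respectively, and add them all. This gives $\sum_{ij}q_{ij}\le0$, where

$$q_{ij}=\frac{\sigma_i+\sigma_j}{\sigma_i\sigma_j}K_{ij}^2-(1+\kappa)K_{ij}(P_{ij}-Q_{ij})+\kappa(\sigma_iP_{ij}^2+\sigma_jQ_{ij}^2).$$

Minimizing over $K_{ij}$ and $K_{ji}$, and using the symmetry of $P$ and $Q$,

$$q_{ij}+q_{ji}\ge\kappa(\sigma_i+\sigma_j)(P_{ij}^2+Q_{ij}^2)-\frac{(1+\kappa)^2\sigma_i\sigma_j}{2(\sigma_i+\sigma_j)}(P_{ij}-Q_{ij})^2.$$

If $P_{ij}=Q_{ij}$, the right side is a positive multiple of $P_{ij}^2+Q_{ij}^2$. Otherwise we may assume $\sigma_i>\kappa\sigma_j$. Since $(P_{ij}-Q_{ij})^2\le2(P_{ij}^2+Q_{ij}^2)$, the right side is then at least

$$\frac{(\sigma_i-\kappa\sigma_j)(\kappa\sigma_i-\sigma_j)}{\sigma_i+\sigma_j}\,(P_{ij}^2+Q_{ij}^2),$$

again with a positive coefficient. Hence $\sum q_{ij}\le0$ forces $P=Q=0$. ∎

The rest of the proof of Theorem 1 is in Appendix A.1.

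### 3.2 Achieving the Threshold

Let $S_t$ be the positive definite solution of $S_tA_t^\top A_tS_t=B_t^\top B_t$. Zhang et al. (2025) introduced the update

$$A_{t+1}=A_t-\eta\nabla A_tS_t^{-1},\qquad B_{t+1}=B_t-\eta\nabla B_tS_t,\tag{3}$$

and showed that it is transformation invariant. It lies exactly at the threshold.

**Theorem 2.** *Let $\eta=1/(2\sqrt{sT})$. In every $s$-regular run of length $T$, update (3) is $s$-conditioned and satisfies*

$$\max_{t\le T}\max\{\|A_t\|^2,\|B_t\|^2\}\le2s,\qquad \mathrm{Reg}_T(D)\le(7rs+12D^2)\sqrt{sT}.$$

For large $T$ this step size is below any fixed cap. Thus, for $r\ge2$ and sufficiently small steps, sublinear regret for every fixed $D$ on all $s$-regular runs is possible if and only if $\kappa\ge s$.

**The role of one-sidedness.** The proof of Lemma 1 weights rows and columns separately, which uses one-sidedness. Without it, the growth of the factors can be avoided. Define

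$$\mathcal L(G)=G(Z^\top Z)^{1/2}+(ZZ^\top)^{1/2}G,$$

and run (3) on the modified gradient $\mathcal L^\dagger G_t$. In a regular run this gradient has Frobenius norm at most one, so the factor bound of Theorem 2 applies. The first-order change in $Z$ is now $-\eta$ times the orthogonal projection of $G_t$ onto the tangent space, which is perfectly conditioned. We claim no regret bound for this variant.

### 3.3 Consequences for LoRA-RITE

We consider LoRA-RITE with a constant learning rate $\eta$ and with the second-moment recursion displayed in the text of Yen et al. (2025). Their pseudocode has an extra factor $1/m$, which only rescales $\eta$ when $m=n$.

The conditioning of LoRA-RITE depends on its gradients. The adversary can hold it at $\kappa=1$.

**Theorem 3.** *Let $r\ge2$, $s>1$ and $\beta\in[0,1)$. There is $c>0$ such that, for every sufficiently small $\eta>0$, LoRA-RITE with summed second moments has an $s$-regular run in which, for all $T$ and $D$,*

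$$\|A_T\|\|B_T\|\ge c\,e^{c\eta\sqrt T},\qquad \mathrm{Reg}_T(D)\ge cD\,e^{c\eta\sqrt T}-2s\sqrt r\,T.$$

*With an exponential moving average of fixed decay, the same holds with $\eta T$ in place of $\eta\sqrt T$.*

One might keep the assumption of bounded factors and drop only Assumption 1. The next example shows that this also fails.

**Theorem 4.** *Let $r=2$ and $0<\eta\le2$. Consider LoRA-RITE with $\beta=0$ and summed second moments. There are initial factors and gradients of Frobenius norm one for which the factors remain balanced, with singular values in $[1,3]$, and*

$$\liminf_{T\to\infty}\mathrm{Reg}_T(D)/T\ge4D/3\qquad\text{for every }D>0.$$

## 4 Related Work

**Preconditioners for factored matrices.** Scaling by inverse Gram matrices was studied by Mishra et al. (2012) and Tong et al. (2021), and applied to LoRA by Zhang and Pilanci (2024). The condition-number-free rates of Tong et al. concern fixed estimation problems from a good initialization, so they are consistent with Theorem 1. The closest work is Yen et al. (2025), from which we take the regret measure and the form of the momentum. Update (3) is due to Zhang et al. (2025); we add its regret bound and its optimality. Castin et al. (2026) show that balanced minimizers of matrix factorization are optimally conditioned. Cesista et al. (2026) use scalar rebalancing for numerical stability. By Theorem 1, scalar rebalancing cannot prevent growth within our class.

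**Conservation laws.** Gradient flow conserves $A^\top A-B^\top B$ (Arora et al., 2018; Du et al., 2018). Theorem 2 combines this cancellation with the usual analysis of online gradient descent (Zinkevich, 2003). Marcotte et al. (2023; 2024) use Lie brackets to find the conservation laws of a given flow. Our motivating example is a geometric phase of the kind familiar in control theory (Montgomery, 2002). These approaches concern fixed dynamics, whereas our optimizer may choose its preconditioners anew at every step.

**Negative results and techniques.** Reddi et al. (2018), Parshakova et al. (2026) and Wang et al. (2026) give counterexamples for Adam, Muon and stochastic LoRA respectively. We know of no published regret threshold for a whole class of LoRA preconditioners. The quadratic inequality in Lemma 1 is the one behind the Kantorovich inequality and the sector conditions of Lessard et al. (2016). Holding a minimax direction fixed over short windows is a standard device in differential games (Krasovskii and Subbotin, 1988). The greedy choice in Appendix A.3 follows Blackwell (1956).

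## 5 Conclusions

For small-step, one-sided LoRA optimizers of rank at least two, the conditioning of balanced gradient descent is an exact boundary. At the boundary, bounded factors and $O(\sqrt T)$ first-order regret follow from regularity of the run. Any fixed improvement in conditioning loses both guarantees.

**Limitations.** Our lower bounds concern factor norms and first-order regret under adversarial losses. They do not show that an optimizer fails to minimize a fixed training loss. The constants come from compactness and are not explicit. We start from a full-rank adapter rather than from $B=0$. Entrywise and two-sided preconditioners, projections, and rebalancing by general matrices lie outside our class.

## A Appendix

### A.1 Proof of Theorem 1

The adversary uses only gradients with $G_t=\Pi_{A_1}G_t\Pi_{B_1}$. The factors then stay in their initial column spaces. Choosing orthonormal bases of these spaces, we may assume $m=n=r$. Update (2) becomes

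$$A_{t+1}=(I+E_tZ_t^{-1})A_t,\qquad B_{t+1}^\top=B_t^\top(I+Z_t^{-1}F_t),\tag{4}$$

and $Z_{t+1}=Z_t+E_t+F_t+E_tZ_t^{-1}F_t$. Call $(\bar X,\bar Y)$ *admissible* if $I\preceq\bar X,\bar Y\preceq\kappa I$. The admissible pairs form a compact convex set, which is unchanged by orthogonal changes of basis.

**Step 1: One gradient against all preconditioners.**

**Lemma 2.** *Let $0<c_0\le1$ and $(M,N)\ne0$. Suppose that every admissible pair satisfies*

$$\|M\bar X+\bar YN\|_F\ge c_0(\|M\|_F+\|N\|_F).\tag{5}$$

*Put $c_1=c_0/(4\kappa r)$. There is a matrix $G$ with singular values in $[c_1,r^{-1/2}]$ such that every admissible pair satisfies*

$$\langle M,-G\bar X\rangle+\langle N,-\bar YG\rangle\ge c_1(\|M\|_F+\|N\|_F).$$

*Proof.* The matrices $L=M\bar X+\bar YN$ form a compact convex set. Let $L_0$ be its element of least Frobenius norm, and put $G_0=-L_0/\|L_0\|_F$. Then $-\langle G_0,L\rangle\ge\|L_0\|_F$ for all $L$ in the set.

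Let $O$ be an orthogonal polar factor of $G_0$. Set $\gamma=c_0/(2\kappa\sqrt r)$ and $G=(G_0+\gamma O)/(2\sqrt r)$. The singular values of $G$ lie in the stated interval. Since $|\langle\gamma O,L\rangle|\le\frac{c_0}2(\|M\|_F+\|N\|_F)$, we get $-\langle G,L\rangle\ge\frac{c_0}{4\sqrt r}(\|M\|_F+\|N\|_F)$. ∎

**Step 2: Windows.** Let $h>0$ be a small constant, fixed in Step 4, and put $\eta_0=h^3$. The adversary divides time into windows and plays one gradient $G$, with $\|G\|_F\le1$, throughout each. A window ends as soon as its step sizes sum to at least $h$. Their sum $h'$ then lies in $[h,2h]$. The last window may never end.

**Lemma 3.** *Suppose a window starts at $(A,B)$, where $Z=AB^\top$ has singular values in $[1,s]$, and let $h\le1/(18\kappa)$. Throughout the window and at its end,*

$$\|Z_t-Z\|_F\le7\kappa h,\qquad A_t=(I+O(h))A,\qquad B_t=(I+O(h))B,$$

*and both multipliers have norm at most $e^{6\kappa h}$. At its end the factors are $(I+EZ^{-1})A$ and $(I+Z^{-1}F)^\top B$, where*

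$$E=-h'G\bar X+O(h^2),\qquad F=-h'\bar YG+O(h^2)\tag{6}$$

*for an admissible pair. The implied constants depend only on $r,s,\kappa$.*

*Proof.* By (2), $\|E_t\|_F\le\beta\|E_{t-1}\|_F+(1-\beta)\kappa\eta_t$. Hence $\|E_t\|_F\le(1-\beta)\kappa h^3$ always. Summing the first inequality over the window gives $\sum\|E_t\|_F\le3\kappa h$. The same bounds hold for $F_t$.

Induction along the window now gives $\|Z_t-Z\|_F\le6\kappa h+18\kappa^2h^2\le7\kappa h$ and $\|Z_t^{-1}\|\le2$. The bounds on the multipliers follow from (4). The product of the matrices $I+E_tZ_t^{-1}$ equals $I+(\sum E_t)Z^{-1}+O(h^2)$.

Summing (2) over a complete window $[t_0,t_1]$ gives

$$\sum E_t=-G\sum\eta_t\bar X_t+\frac\beta{1-\beta}(E_{t_0-1}-E_{t_1}).$$

The last term is $O(h^3)$. Take $\bar X=\sum\eta_t\bar X_t/h'$, and argue likewise for $F$. The resulting pair is admissible by convexity. ∎

**Step 3: The potential.** Choose $1<b<a<s$ with $a>\kappa b$, and let $\sigma^*=(a,b,\dots,b)$. Choose $0<\epsilon\le1$ such that $a-\epsilon>\kappa(b+\epsilon)$, and such that $a$, $b$ and the singular values of $Z_1$ lie in $[1+2\epsilon,s-2\epsilon]$. Put

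$$d(Z)^2=\sum_i(\sigma_i(Z)-\sigma_i^*)^2.$$

When $d(Z)\le\epsilon$, the matrix $Z$ is invertible and $\sigma_1>\kappa\sigma_2$. Let $u,v$ be its top left and right singular vectors. For $d(Z)<\epsilon$ and vectors $x,y$ with $u^\top x\ne0$ and $v^\top y\ne0$, define

$$\Phi(Z,x,y)=\log\frac{|u^\top x|\,|v^\top y|\,(\epsilon^2-d(Z)^2)}{\sigma_1(Z)},\qquad W=\log(\|x\|\|y\|)-\Phi.$$

These functions are smooth. Indeed, $\sigma_1$ is simple, and up to a constant $d^2=\|Z\|_F^2-2b\operatorname{Tr}(Z^\top Z)^{1/2}-2(a-b)\sigma_1$.

We will take $x=Ap$ and $y=Bq$ for fixed orthogonal unit vectors $p,q$. Then at all times

$$y^\top Z^{-1}x=q^\top p=0.\tag{7}$$

A displacement $(E,F)$ acts through (4). Write the resulting first-order change of $\Phi$ as $\langle M,E\rangle+\langle N,F\rangle$.

**Lemma 4.** *There is $c_0\in(0,1]$ such that $(M,N)$ satisfies (5) throughout the domain of $\Phi$. Moreover:*

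1. *Under (7), $\|M\|_F+\|N\|_F\ge s^{-3/2}$.*
2. *$\|M\|_F+\|N\|_F\to\infty$ uniformly as $W\to\infty$.*
3. *$W\ge0$, and its sublevel sets with $\|x\|=\|y\|=1$ are compact subsets of the domain.*

*Proof.* Work in singular bases, so that $Z=\Sigma$. Put $H=E+F$. For $j\ge2$ put $\xi_j=x_j/x_1$, $\zeta_j=y_j/y_1$ and $\Delta_j=\sigma_1^2-\sigma_j^2$. Eigenvector perturbation for $ZZ^\top$ and $Z^\top Z$ gives the first-order changes

$$\dot u_j=\frac{\sigma_1H_{j1}+\sigma_jH_{1j}}{\Delta_j},\qquad \dot v_j=\frac{\sigma_1H_{1j}+\sigma_jH_{j1}}{\Delta_j},\qquad \dot u_1=\dot v_1=0,\qquad\dot\sigma_1=H_{11}.$$

By (4), $\dot x_1=\sum_{j\ge1}E_{1j}x_j/\sigma_j$ and $\dot y_1=\sum_{j\ge1}F_{j1}y_j/\sigma_j$. In $\dot\Phi$, the terms with $j=1$ cancel against the derivative of $\log\sigma_1$. Therefore

$$\dot\Phi=\sum_{j\ge2}\Big(\frac{\xi_jE_{1j}+\zeta_jF_{j1}}{\sigma_j}+\xi_j\dot u_j+\zeta_j\dot v_j\Big)+\sum_i\lambda_iH_{ii},\qquad \lambda_i=-\frac{2(\sigma_i-\sigma_i^*)}{\epsilon^2-d^2}.$$

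Reading off coefficients, $M_{ii}=N_{ii}=\lambda_i$, and for $j\ge2$,

$$M_{j1}=\frac{\sigma_1\xi_j+\sigma_j\zeta_j}{\Delta_j},\quad M_{1j}=\frac{\sigma_1}{\sigma_j}M_{j1},\qquad N_{1j}=\frac{\sigma_j\xi_j+\sigma_1\zeta_j}{\Delta_j},\quad N_{j1}=\frac{\sigma_1}{\sigma_j}N_{1j}.$$

All other entries vanish. Thus $M=\Sigma P$ and $N=Q\Sigma$, where $P,Q$ are symmetric and differ only at positions $(1,j)$ and $(j,1)$ with $j\ge2$.

Consider all such $P,Q$, all ordered $\Sigma$ with $d(\Sigma)\le\epsilon$, and all admissible pairs, subject to $\|\Sigma P\|_F+\|Q\Sigma\|_F=1$. This set is compact. By Lemma 1, $\|\Sigma P\bar X+\bar YQ\Sigma\|_F$ is positive on it. Homogeneity gives (5).

Next, $M_{1j}-N_{1j}=\xi_j/\sigma_j$ and $N_{j1}-M_{j1}=\zeta_j/\sigma_j$. Hence

$$\|M\|_F+\|N\|_F\ge\max\Big\{\frac{\|\xi\|}s,\ \frac{\|\zeta\|}s,\ \frac{2d}{\epsilon^2-d^2}\Big\}.$$

Condition (7) reads $\sum_{j\ge2}\xi_j\zeta_j/\sigma_j=-1/\sigma_1$. It implies $\|\xi\|\|\zeta\|\ge1/s$, which proves claim 1. Claims 2 and 3 follow from the last display and the formula

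$$W=\tfrac12\log(1+\|\xi\|^2)+\tfrac12\log(1+\|\zeta\|^2)+\log\sigma_1-\log(\epsilon^2-d^2).\qquad∎$$

**Step 4: The adversary.** Take $c_0$ from Lemma 4 and $c_1$ from Lemma 2. For the derivative pair of $\Phi$, put $\mu=c_1(\|M\|_F+\|N\|_F)$. Choose $w\ge\log(8s/(3\epsilon^2))$ such that $\mu\ge24\kappa$ whenever $W\ge w$. None of these choices depends on $h$. We now take $h\le\epsilon/(18\kappa)$ small enough for the estimates below.

*First phase.* Let $Z^*$ have the singular vectors of $Z_1$ and the singular values $\sigma^*$. Place finitely many waypoints on the segment from $Z_1$ to $Z^*$, at Frobenius spacing at most $\epsilon/2$. The adversary passes to the next waypoint whenever a window starts within $\epsilon/2$ of the current one.

Suppose the current waypoint $Z'$ is at distance in $(\epsilon/2,\epsilon]$. The function $-\|Z-Z'\|_F$ has a derivative pair $(M',M')$ with $\|M'\|_F=1$. This pair satisfies (5), because $\langle M',M'\bar X+\bar YM'\rangle\ge2$. The adversary plays the gradient from Lemma 2. By (6) and Taylor's theorem, the distance falls by at least $2c_1h-O(h^2)\ge c_1h$ over the window.

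After a bounded number of windows, $\|Z-Z^*\|_F\le\epsilon/2$, and hence $d(Z)\le\epsilon/2$ by Mirsky's inequality. By Lemma 3, the least singular values of both factors are bounded below by a positive constant throughout this phase.

*Second phase.* In singular bases of the current $Z$, choose unit vectors $p,q$ with

$$Ap\parallel e_1+e_2,\qquad Bq\parallel\sigma_1e_1-\sigma_2e_2.$$

Then (7) holds and $W\le\log(8s/(3\epsilon^2))\le w$. In every later window the adversary plays the gradient that Lemma 2 assigns to the derivative pair of $\Phi$.

Both $W$ and the increments of $\Phi$ are unchanged by rescaling $x$ or $y$. By Lemma 4, Taylor's theorem therefore applies uniformly on $\{W\le w+1\}$, and $\mu\ge c_1s^{-3/2}$ along the run. For small $h$, a complete window starting in this set ends in the domain of $\Phi$ and satisfies

$$\Delta\Phi\ge h\mu-O(h^2)\ge h\mu/2,\qquad |\Delta W|\le1.$$

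If $W\le w$ at its start, then $W\le w+1$ at its end. If $w<W\le w+1$, we use the fact that $\log(\|x\|\|y\|)$ grows by at most $12\kappa h$, by Lemma 3. In that case $\Delta W\le12\kappa h-h\mu/2\le0$.

By induction, $W\le w+1$ at the start of every window of this phase. So $\Phi$ increases by at least $c_1s^{-3/2}h/2$ in every complete window.

In both phases, each window starts with singular values in $[1+\epsilon,s-\epsilon]$. Lemma 3 then shows that the run is $s$-regular. Also $\|A\|\|B\|\ge\|x\|\|y\|\ge e^\Phi$, and $\Phi$ is bounded below by a constant when the second phase begins. Numbering all windows $j=0,1,\dots$, we obtain a constant $c_2>0$ such that

$$\|A_t\|\|B_t\|\ge c_2e^{2c_2j}\qquad\text{throughout window }j.\tag{8}$$

If $T$ lies in window $j$, then $\tau_T\le2h(j+1)$. This proves the first bound.

**Step 5: Regret.** Put $\Gamma_t=\|\sum_{i\le t}\nabla A_i\|_F+\|\sum_{i\le t}\nabla B_i\|_F$ and $\Gamma=\max_{0\le t\le T}\Gamma_t$. Maximizing over the comparators gives

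$$\mathrm{Reg}_T(D)=\max_{0\le t\le T}\Big(2\sum_{i\le t}\langle G_i,Z_i\rangle+D\Gamma_t\Big)\ge D\Gamma-2s\sqrt r\,T.\tag{9}$$

Let window $j$ start at $(A,B)$ and contain $T_j$ of the first $T$ steps. Its gradient has least singular value at least $c_1$. By Lemma 3, for small $h$ the sums over these steps satisfy

$$\Big\|\sum GB_t\Big\|_F\ge\tfrac12c_1T_j\|B\|,\qquad \Big\|\sum G^\top A_t\Big\|_F\ge\tfrac12c_1T_j\|A\|.$$

The left sides add up to at most $2\Gamma$. The arithmetic–geometric mean inequality and (8) give $\Gamma\ge c_3T_je^{c_2j}$ for every $j$, with a constant $c_3>0$. Consequently,

$$T=\sum_jT_j\le\frac{\Gamma}{c_3(1-e^{-c_2})}.$$

The window containing $T$ has $T_j\ge1$, so also $\Gamma\ge ce^{c\tau_T}$ for a small enough $c$. Substituting in (9) proves the second bound.

Finally, scalar rescaling commutes with (4) and changes neither $Z_t$ nor $\|A_t\|\|B_t\|$. Apply the argument to the unrescaled factors, and let $\nu_t$ be the accumulated scalar. In the two window sums, $T_j$ is replaced by $\sum\nu_t^{-1}$ and $\sum\nu_t$. Their product is at least $T_j^2$, so the same bound on $\Gamma$ follows. ∎

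### A.2 Proof of Theorem 2

Put $\hat A=A_tS_t^{1/2}$ and $\hat B=B_tS_t^{-1/2}$. These factors are balanced and have product $Z_t$. Hence

$$\bar X_t=\hat B\hat B^\top=(Z_t^\top Z_t)^{1/2},\qquad \bar Y_t=\hat A\hat A^\top=(Z_tZ_t^\top)^{1/2}.$$

So the update is $s$-conditioned, and the singular values of $\hat A,\hat B$ lie in $[1,\sqrt s]$.

In these coordinates the new factors are $\hat A-\eta G_t\hat B$ and $\hat B-\eta G_t^\top\hat A$. Let $H_A,H_B$ be their Gram matrices. Both are at least $I/4$, since $\eta\sqrt s\le1/2$. The terms linear in $\eta$ cancel in their difference, so $\|H_A-H_B\|\le s\eta^2$.

The matrix $\hat S=S_t^{-1/2}S_{t+1}S_t^{-1/2}$ solves $\hat SH_A\hat S=H_B$. If $\hat Sz=\lambda z$, then $\lambda^2=z^\top H_Bz/z^\top H_Az$, which lies in $[e^{-4s\eta^2},e^{4s\eta^2}]$. Thus

$$e^{-2s\eta^2}S_t\preceq S_{t+1}\preceq e^{2s\eta^2}S_t.\tag{10}$$

Since $S_1=I$ and $2s\eta^2T=1/2$, we have $I/2\preceq S_t\preceq2I$. This proves the factor bound.

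For $\theta=(A,B)$ define $\|\theta\|_t^2=\|AS_t^{1/2}\|_F^2+\|BS_t^{-1/2}\|_F^2$. We have $\|\theta_t\|_t^2\le2rs$, and every comparator has $\|\theta^*\|_t^2\le4D^2$. So $\Lambda_t=\|\theta_t-\theta^*\|_t^2\le4rs+8D^2$. With $g_t=(\nabla A_t,\nabla B_t)$, expanding the square gives

$$2\eta\langle g_t,\theta_t-\theta^*\rangle=\Lambda_t-\|\theta_{t+1}-\theta^*\|_t^2+\eta^2\big(\|G_t\hat B\|_F^2+\|G_t^\top\hat A\|_F^2\big).$$

The last term is at most $2s\eta^2$. By (10), $\|\theta_{t+1}-\theta^*\|_t^2\ge(1-2s\eta^2)\Lambda_{t+1}$. Summing over any prefix yields

$$2\eta\,\mathrm{Reg}_T(D)\le\tfrac32(4rs+8D^2)+\tfrac12\le7rs+12D^2.\qquad∎$$

### A.3 Proof of Theorem 3

Reduce to $m=n=r$ as in Appendix A.1. The adversary uses only gradients $G_t=O_t/\sqrt r$ with $O_t$ orthogonal. Both second moments then receive the increment $I/r$. The matrices that transport them are orthogonal, so the escaped mass is zero and both moments equal the same multiple of $I$.

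LoRA-RITE therefore follows (2) with $\bar X_t=\bar Y_t=I$. For summed moments, $\eta_t=\eta\sqrt{r/t}$. For a moving average with decay $\beta_2$, $\eta_t=\eta\sqrt{r/(1-\beta_2^t)}$. In either case $\eta_t\le(1-\beta)h^3$ when $\eta$ is small.

Let $G$ be the gradient prescribed for a window by Appendix A.1 with $\kappa=1$. Let $R_t=\sum_{i\le t}\eta_i(G_i-G)$, where the sum starts at the beginning of the window. Choose $O_t$ to minimize $\langle R_{t-1},O_t\rangle$. Writing $\|\cdot\|_*$ for the nuclear norm and using $\|G\|\le r^{-1/2}$,

$$\langle R_{t-1},G_t\rangle=-\|R_{t-1}\|_*/\sqrt r\le\langle R_{t-1},G\rangle.$$

Hence $\|R_t\|_F^2\le\|R_{t-1}\|_F^2+4\eta_t^2$, and so $\|R_t\|_F^2\le8h^4$ throughout the window. This error is absorbed in (6). Lemma 3 and Step 4 therefore hold unchanged, and $\|A_T\|\|B_T\|\ge ce^{c\tau_T}$.

We have $\tau_T\ge\eta\sqrt T$ for summed moments and $\tau_T\ge\eta T$ for the moving average. Finally,

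$$2\Gamma\ge\|\nabla A_T\|_F+\|\nabla B_T\|_F\ge2\sqrt{\|A_T\|\|B_T\|/r}.$$

After decreasing $c$, the regret bound follows from (9). ∎

### A.4 Proof of Theorem 4

Again take $m=n=r=2$. Identify a complex number with the real $2\times2$ matrix of multiplication by it. Transposition is then conjugation, and the Frobenius norm is $\sqrt2$ times the modulus.

Let $A_t=B_t^\top=\alpha_t$ and $G_t=\omega_t/\sqrt2$ with $|\omega_t|=1$. By the computation in Appendix A.3, LoRA-RITE preserves this form, with

$$\alpha_{t+1}=\alpha_t-\frac{\eta\,\omega_t}{\sqrt t\,\alpha_t}.$$

We keep $\alpha_t$ on the circle $\alpha(\phi)=2+e^{i\phi}$, starting at $\phi_1=0$. Let $\phi_{t+1}$ be the first angle after $\phi_t$ with $|\alpha_{t+1}-\alpha_t|=\eta/(\sqrt t\,|\alpha_t|)$. It exists because this distance is at most $2$. The required gradient is given by

$$\omega_t=\frac{\sqrt t}\eta\,\alpha_t(\alpha_t-\alpha_{t+1})=-ie^{i\phi_t}\frac{\alpha_t}{|\alpha_t|}+o(1),$$

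and it has modulus one. The factors are balanced, and their singular values equal $|\alpha_t|\in[1,3]$.

The angle increments are $(1+o(1))\eta/(\sqrt t\,|\alpha_t|)$. A lap beginning at time $t$ therefore takes $O(\sqrt t)$ steps, during which $\sqrt t$ changes by a factor $1+o(1)$. Riemann sums over the laps show that every continuous periodic function $\psi$ satisfies

$$\frac1T\sum_{t\le T}\psi(\phi_t)\to\frac1\ell\int_0^{2\pi}\psi(\phi)\,|\alpha(\phi)|\,d\phi,\qquad \ell=\int_0^{2\pi}|\alpha(\phi)|\,d\phi\le6\pi.$$

First, $\langle G_t,Z_t\rangle=2\sqrt2\,|\alpha_t|\sin\phi_t+o(1)$. Its average tends to zero, because $|\alpha(\phi)|$ is even in $\phi$. Second, $\omega_t\bar\alpha_t=-i|\alpha_t|e^{i\phi_t}+o(1)$, so

$$\frac1T\Big\|\sum_{t\le T}\nabla A_t\Big\|_F=\frac1T\Big|\sum_{t\le T}\omega_t\bar\alpha_t\Big|\to\frac1\ell\Big|\int_0^{2\pi}(5+4\cos\phi)e^{i\phi}\,d\phi\Big|=\frac{4\pi}\ell\ge\frac23.$$

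The same limit holds for $\nabla B_t=\nabla A_t^\top$. The identity in (9), evaluated at $t=T$, gives $\liminf\mathrm{Reg}_T(D)/T\ge4D/3$. ∎
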